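# Instance-Optimal Algorithms for Non-convex Isotonic Regression through Adaptive Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many oracle calls are needed to minimize a given smooth submodular function of $n$ variables under ordering constraints. We determine this number for each individual function and each order of smoothness, up to a factor polynomial in $n$ and $\log(1/\varepsilon)$. It is a covering number of the one-dimensional projections of the near-optimal sets. The upper bound is attained by an adaptive discretization algorithm running in time polynomial in $n$ and $1/\varepsilon$, and the lower bound holds for all randomized algorithms. We also show that, once an $\ell_1$-penalty is added, every submodular problem has quadratic growth for all penalty weights outside a set of small measure. For smooth problems, this leads to global minimization in time polynomial in $n$ and logarithmic in $1/\varepsilon$.

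## 1 Introduction

Isotonic regression with a robust loss is a non-convex problem which can nevertheless be solved globally. Bach [3] showed this for all problems of the form

$$H^*=\min_{x\in\mathcal X}H(x),\qquad \mathcal X=\{x\in[0,1]^n:\ x_i\ge x_j\ \text{ for all }(i,j)\in E\},\tag{1}$$

where $H$ is submodular and $E$ is the edge set of a directed acyclic graph. When derivatives of order $r$ are bounded by $L_r^r$, his discretization schemes reach precision $\varepsilon$ with $O(n^4L_1^2L_q/\varepsilon^{2+1/q})$ calls to an oracle of order $q-1$. He asked whether an adaptive discretization could do better.

Other known guarantees also rely on a fixed grid. Axelrod, Liu and Sidford [2] obtain a nearly linear dependence on $n$, with a factor $\varepsilon^{-6}$. Set-function minimization with a nearly quadratic number of evaluations [13, 7], applied to a uniform grid, gives $\varepsilon^{-2}$ for $q=1$ and $\varepsilon^{-1}$ for $q=2$. Searching a Monge array [1] takes time nearly linear in the side of the grid, but exponential in $n$. None of these bounds distinguishes easy functions from hard ones.

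Instance-dependent bounds are classical in Lipschitz global optimization [9, 15, 5, 20]. They involve $n$-dimensional packing numbers of near-optimal sets, which are in general exponential in $n$. We show that for submodular functions only one-dimensional projections of these sets matter. Our contributions are as follows:

- In Section 3, we attach a number $\mathcal N_\varepsilon(H)$ to each instance, and show that every correct algorithm needs $\Omega(\mathcal N_\varepsilon(H))$ calls on that instance. This number ranges from a constant to order $\varepsilon^{-1/q}$.
- In Section 4, we give for every $q$ a polynomial-time algorithm which matches this bound on all instances simultaneously, up to a factor polynomial in $n$ and $\log(1/\varepsilon)$.
- In Section 5, we show that for $q\ge2$, any $H$ and most $\lambda\in\mathbb R$, the complexity of $H+\lambda\|\cdot\|_1$ is bounded independently of $\varepsilon$. A simpler deterministic algorithm then needs $\tilde O((n^3+n^4L_2^2/\sigma)\log(1/\varepsilon))$ function values, where $\sigma$ bounds the measure of the excluded weights $\lambda$.

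## 2 Submodular Analysis on Finite Lattices

We collect the standard tools that we need, mostly from [3, 4]. Running times count operations on real numbers.

**Definition.** We write $\wedge$ and $\vee$ for the component-wise minimum and maximum. A function $H$ is submodular if $H(x)+H(y)\ge H(x\wedge y)+H(x\vee y)$. If $H\ge H_0$ on a set closed under both operations, then on this set

$$\max\{H(x\wedge y),H(x\vee y)\}-H_0\le (H(x)-H_0)+(H(y)-H_0).\tag{2}$$

**Thresholds and implications.** Consider a product $A_1\times\dots\times A_d$ of finite sets of real *labels*. A *threshold* is a pair $e=(i,a)$ with $a\in A_i\cup\{+\infty\}$, and we set $e(x)=1_{x_i\ge a}$. The separable functions are the linear combinations of thresholds.

An *implication* $e'\Rightarrow e$ is the constraint $e'(x)\le e(x)$. Bounds on a single variable are special cases. By a *lattice* we mean a non-empty set defined by an explicit list of implications. Such a set is closed under $\wedge$ and $\vee$.

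**Quantile chains.** Let $\nu$ be a probability measure on a lattice $\mathcal D$, and write $\nu(e)=\mathbb E_\nu e(x)$. For $\theta\in(0,1]$, let $Q_\nu(\theta)$ be the point such that $e(Q_\nu(\theta))=1$ exactly when $\theta\le\nu(e)$. These points form a chain which depends only on the marginals of $\nu$. They lie in $\mathcal D$, because $e'\Rightarrow e$ gives $\nu(e')\le\nu(e)$. For separable $\ell$ and submodular $H$, we have (see [4])

$$\int_0^1\ell(Q_\nu(\theta))\,d\theta=\mathbb E_\nu\ell,\qquad \int_0^1H(Q_\nu(\theta))\,d\theta\le\mathbb E_\nu H.\tag{3}$$

**Subroutines.** We use three known results.

- **(S1)** A list of implications can be tested for feasibility, and a separable function can be minimized subject to it, in strongly polynomial time through a minimum cut [16].
- **(S2)** A submodular function on a lattice with at most $N$ non-constant thresholds can be minimized deterministically with $O(N^2\log 2N)$ evaluations, in polynomial time. This is the deterministic algorithm of [7], combined with the reduction of ring families to unconstrained minimization [18].
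- **(S3)** Let $f$ be a submodular set function on $I$, with $|I|\le n$ and $f(\emptyset)=0$. Its base polytope is $B(f)=\{b\in\mathbb R^I: b(I)=f(I),\ b(S)\le f(S)\text{ for all }S\}$. The Euclidean projection on $B(f)$ reduces to $O(n)$ submodular minimizations [8].

## 3 The Complexity of an Instance

Fix an integer $q\ge1$. Let $\mathcal F_q(L)$ be the set of submodular functions of class $C^{q-1}$ on $[0,1]^n$ whose partial derivatives of order $q-1$ are $L$-Lipschitz for the $\ell_1$-norm. In the notation of [3], $L=L_q^q$. An oracle call returns the value and all derivatives of order at most $q-1$ at a point of the cube.

By Taylor's formula, $H$ is $K$-Lipschitz for the $\ell_1$-norm, with

$$K=3n^{q-1}\max\big(\{L\}\cup\{|\partial^\alpha H(0)|:1\le|\alpha|<q\}\big).$$

One call determines $K$. We write $\Lambda=\log(2n+nK/\varepsilon)$.

Let $\operatorname{cov}(Z,h)$ be the least number of closed intervals of length $h$ needed to cover $Z\subset\mathbb R$. We define

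$$Z_i(M)=\{x_i:\ x\in\mathcal X,\ H(x)\le H^*+M\},\qquad \mathcal N_\varepsilon(H)=\max_{i}\ \max_{M\ge\varepsilon}\ \operatorname{cov}\big(Z_i(M),(M/L)^{1/q}\big).$$

An $\varepsilon$-minimizer is a point $x\in\mathcal X$ with $H(x)\le H^*+\varepsilon$. Our main result is the following.

**Proposition 1.**

*(a) There is a randomized algorithm which, given $E,q,L,\varepsilon$ and an oracle for $H\in\mathcal F_q(L)$, returns an $\varepsilon$-minimizer with probability one. Its expected number of oracle calls is at most*

$$C\,(n\Lambda)^{C}\,\mathcal N_\varepsilon(H),$$

*where $C$ is an absolute constant. For fixed $q$, its expected running time is polynomial in $n$ and $K/\varepsilon$.*

*(b) Consider any algorithm which returns an $\varepsilon$-minimizer with probability at least $2/3$ for each function in $\mathcal F_q(L)$. On every $H\in\mathcal F_q(L/2)$, it makes at least $c_q\,\mathcal N_\varepsilon(H)-1$ calls in expectation, where $c_q>0$ depends only on $q$.*

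Part (a) is proved in Section 4. Part (b) follows the local perturbation argument of [5], with perturbations that depend on one variable and thus preserve submodularity.

**Proof of (b).** Let $i$ and $M$ attain the maximum defining $\mathcal N_\varepsilon(H)$. Set $\psi(u)=(1-u^2)_+^{q+1}$, $C_q=\max|\psi^{(q)}|$ and $r=(6C_qM/L)^{1/q}$. For $t\in Z_i(M)$, the function

$$H^t(x)=H(x)-3M\psi\big((x_i-t)/r\big)$$

belongs to $\mathcal F_q(L)$, and its minimum on $\mathcal X$ is at most $H^*-2M$. Hence all its $\varepsilon$-minimizers lie in the slab $|x_i-t|<r$.

Outside this slab, the oracles of $H$ and $H^t$ agree. With the same random bits, the two runs therefore coincide until a query falls in the slab. It follows that the run on $H$ queries or returns a point of the slab with probability at least $2/3$.

Take a maximal $2r$-separated subset of $Z_i(M)$, with $p$ points. The corresponding slabs are disjoint, so the expected number of calls is at least $2p/3-1$. By maximality, $p$ intervals of length $4r$ cover $Z_i(M)$. Thus $\mathcal N_\varepsilon(H)\le p\lceil4(6C_q)^{1/q}\rceil$. ∎

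**Examples.** We always have $\mathcal N_\varepsilon(H)\le\lceil(L/\varepsilon)^{1/q}\rceil$, with equality for constant functions. So even in the worst case, the exponent $2+1/q$ of [3] becomes $1/q$. If $H-H^*$ grows at least like the $p$-th power of the distance to a finite set, then $\mathcal N_\varepsilon(H)=O(\varepsilon^{-(1/q-1/p)_+})$, which is bounded when $p\le q$. The algorithm does not need to know which case it faces.

## 4 Adaptive discretization algorithm

We may assume $\varepsilon<nK$, since otherwise every feasible point is an $\varepsilon$-minimizer. Let $k=\lceil2nK/\varepsilon\rceil$ and $\Gamma=\{0,1/k,\dots,1\}$. The set $\mathcal X\cap\Gamma^n$ is a lattice. Let $x^\circ$ minimize $H$ on it, with value $H^\circ$. Rounding down preserves the constraints, so $H^\circ\le H^*+\varepsilon/2$.

The algorithm maintains a lattice $\mathcal L\subset\mathcal X\cap\Gamma^n$ and a number $M$ such that

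$$x^\circ\in\mathcal L,\qquad H\le H^\circ+M\ \text{ on }\mathcal L.\tag{4}$$

This holds initially with $\mathcal L=\mathcal X\cap\Gamma^n$ and $M=nK$. Each phase adds implications and halves $M$. Collecting implications satisfied by minimizers is a classical device for set functions [11].

The fine grid $\Gamma$ affects the running time, but enters the number of calls only through $\log k$. A phase examines $H$ along $\operatorname{poly}(n,\Lambda)$ chains, at a resolution adapted to $M$, and only at labels that remain in $\mathcal L$.

### 4.1 Separable lower bounds from high-order smoothness

The greedy algorithm of [4] turns the values of $H$ along a maximal chain into a separable lower bound. Replacing these values by Taylor approximations requires care. At a point off the chain, the lower bound is an alternating sum of many values, and their errors may add up. For this reason we do not use the error analysis of [3, Appendix B]. We prevent accumulation by projecting each local approximation on an exact base polytope.

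**Proposition 2.** *Let $\eta>0$ and $h=\frac1n\big(\frac{\eta}{4n^2L}\big)^{1/q}$. Let $\mathcal A=\prod_iA_i$, where $A_i\subset\Gamma$ and $\operatorname{cov}(A_i,h)\le P$. Given a chain $\mathcal C\subset\mathcal A$, one can compute in polynomial time, with $O(n^4P\log 2n)$ oracle calls, a separable function $\ell$ such that*

$$\ell\le H\ \text{ on }\mathcal A,\qquad \ell\ge H-\eta\ \text{ on }\mathcal C.$$

*The coefficients of the non-constant thresholds in $\ell$ have absolute values summing to at most $nK+nk\eta$.*

**Proof.** Extend $\mathcal C$ to a maximal chain $c^0\le\dots\le c^p$ of $\mathcal A$, so that $p\le nk$. Step $r$ moves one coordinate $i(r)$ to its next label and switches on one threshold $e_r$. Let $g_r=H(c^r)-H(c^{r-1})$. For $x\in\mathcal A$ and $u\le v$, define

$$\Delta_{u,v}(x)=H\big((x\vee c^u)\wedge c^v\big)-H(c^u).$$

For $u\le t\le v$, submodularity applied to $(x\vee c^u)\wedge c^v$ and $c^t$ gives the first inequality below. The second follows from it, since $\Delta_{r-1,r}(x)=g_re_r(x)$:

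$$\Delta_{u,v}\ge\Delta_{u,t}+\Delta_{t,v},\qquad \Delta_{u,v}(x)\ge\sum_{u<r\le v}g_re_r(x).\tag{5}$$

*Windows.* Partition each $A_i$ greedily into at most $P$ groups of consecutive labels, each of diameter at most $h$. Each step that changes group forms a window by itself, and for it we compute $\hat g_r=g_r$ exactly. The maximal runs of other steps form the remaining windows. There are at most $2nP$ windows in all.

Consider such a run $W=\{u+1,\dots,v\}$. The box $[c^u,c^v]$ has sides at most $h$. Let $\tilde H$ be the Taylor polynomial of degree $q-1$ at $c^u$, and let $g'_r=\tilde H(c^r)-\tilde H(c^{r-1})$. On the box, $H-\tilde H$ is $L(nh)^{q-1}$-Lipschitz in each variable. Hence

$$\sum_{r\in W}|g_r-g'_r|\le\zeta:=L(nh)^q=\eta/(4n^2).$$

*Correction.* Let $I$ be the set of coordinates that move in $W$. For $S\subset I$, let $c^S$ agree with $c^v$ on $S$ and with $c^u$ elsewhere. The set function $f(S)=H(c^S)-H(c^u)$ is submodular and can be evaluated exactly.

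Set $b_i=\sum_{r\in W,\,i(r)=i}g_r$, and define $b'$ in the same way from $g'$. By (5) and telescoping, $b\in B(f)$. Using (S3), compute the projection $\hat b$ of $b'$ on $B(f)$. It satisfies $\|\hat b-b'\|_1\le\sqrt n\,\|b-b'\|_2\le\sqrt n\,\zeta$.

Define $\hat g$ on $W$ from $g'$ by adding $\hat b_i-b'_i$ to the last step of each coordinate $i\in I$. Then

$$\sum_{r\in W,\ i(r)=i}\hat g_r=\hat b_i,\qquad\sum_{r\in W}|\hat g_r-g_r|\le2n\zeta.\tag{6}$$

*Lower bound.* Let $\ell_0(x)=H(c^0)+\sum_r\hat g_re_r(x)$, and fix $x\in\mathcal A$. By (5), $H(x)-H(c^0)$ is at least the sum of $\Delta_{u,v}(x)$ over all windows. The windows that change group contribute exactly $\hat g_re_r(x)$.

Say that $x$ *splits* a run $W$ if $c^u_i<x_i<c^v_i$ for some $i$. Each coordinate splits at most one run.

- If $W$ is not split, then $(x\vee c^u)\wedge c^v=c^S$ for some $S\subset I$. Thus $\Delta_{u,v}(x)=f(S)\ge\hat b(S)=\sum_{r\in W}\hat g_re_r(x)$.
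- If $W$ is split, then (5) and (6) give $\Delta_{u,v}(x)\ge\sum_{r\in W}\hat g_re_r(x)-2n\zeta$.

Therefore $H\ge\ell_0-2n^2\zeta$ on $\mathcal A$.

Since $\hat b(I)=f(I)$, the functions $\ell_0$ and $H$ agree at the endpoints of all windows. By (6), they differ by at most $2n\zeta$ along the chain. So $\ell=\ell_0-2n^2\zeta$ satisfies both required inequalities. Finally, $\sum_r|\hat g_r|\le nK+nk\eta$, and each window costs $O(n^3\log2n)$ calls by (S2) and (S3). ∎

### 4.2 Estimating many constrained minima at once

Assume (4). For the current phase, set

$$\delta=M/(4n^2),\qquad \eta=\delta/12.$$

Proposition 2 will always be applied with this $\eta$ and with $A_i=\{x_i:x\in\mathcal L\}$. For indices $i,j$, possibly equal, and $a,b\in\Gamma$, define

$$H_{ij}(a,b)=\min\{H(x):\ x\in\mathcal L,\ x_i\ge a,\ x_j\le b\},$$

with value $+\infty$ if the set is empty. This function is non-decreasing in $a$ and non-increasing in $b$.

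**Proposition 3.** *Let $a_1\le\dots\le a_m$ and $b_1\le\dots\le b_m$, with $m\le k+1$ and all $H_{ij}(a_s,b_s)$ finite. A randomized procedure returns, with probability one, numbers $v_s$ such that*

$$v_s\le H_{ij}(a_s,b_s)\le v_s+\delta\qquad\text{for all }s.$$

*In expectation, it applies Proposition 2 $O(n^{14}\Lambda^4)$ times and runs in time polynomial in $n$, $k$ and $K/\eta$.*

The number of chains is thus polylogarithmic in $k$, although up to $k+1$ problems are solved. The procedure is the perturbed-leader method [12], run on all $m$ problems with common lower bounds. This method needs lower bounds of small range on the feasible set, and Appendix A constructs chains which guarantee this. Appendix B then proves the proposition.

### 4.3 Shrinking the lattice

**Proposition 4.** *Assume (4). With $O(n^2\Lambda)$ applications of Proposition 3, one can compute a lattice $\mathcal L'\subset\mathcal L$ that satisfies (4) with $M/2$ in place of $M$.*

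**Proof.** Proposition 3 with the single pair $(0,1)$ gives $v$ such that $v\le H^\circ\le v+\delta$.

Fix $(i,j)$. Call $(a,b)$ *high* if $H_{ij}(a,b)>H^\circ$, and *low* if $H_{ij}(a,b)\le H^\circ+2\delta$. A pair may be both. Infeasible pairs are high, and are detected by (S1). For a feasible pair, an estimate $v_s>v+\delta$ proves that it is high, and an estimate $v_s\le v+\delta$ proves that it is low. One application of Proposition 3 therefore tests a whole monotone sequence of pairs.

We run a binary search on $b$ for all $a\in\Gamma$ simultaneously. We maintain a non-decreasing function $\phi$ and a width $w$ such that, for $a,b\in\Gamma$,

$$b<\phi(a)\ \Rightarrow\ (a,b)\text{ is high},\qquad b\ge\phi(a)+w-1/k\ \Rightarrow\ (a,b)\text{ is low}.$$

Initially $\phi=0$, and $kw$ is the smallest power of two larger than $k+1$. While $w>1/k$, we perform the following round:

1. Test the monotone sequence of pairs $(a,\phi(a)+w/2-1/k)$, omitting those whose second entry exceeds $1$.
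2. Add $w/2$ to $\phi(a)$ whenever the test proves the pair high.
3. Halve $w$, and replace $\phi(a)$ by $\max_{a'\le a}\phi(a')$.

Both properties are preserved, by the monotonicity of $H_{ij}$. After $O(\Lambda)$ rounds we obtain a function $\phi_{ij}$ such that $(a,b)$ is high for $b<\phi_{ij}(a)$ and low for $b\ge\phi_{ij}(a)$.

Define $\mathcal L'$ by adding to $\mathcal L$ all the implications "$x_i\ge a\Rightarrow x_j\ge\phi_{ij}(a)$", where a value above $1$ is read as $+\infty$. If $x_i^\circ\ge a$, then $(a,x_j^\circ)$ is not high. Hence $x^\circ\in\mathcal L'$.

Now let $x\in\mathcal L'$. For every $(i,j)$, the pair $(x_i,x_j)$ is low. So there is $y^{ij}\in\mathcal L$ with $y^{ij}_i\ge x_i$, $y^{ij}_j\le x_j$ and $H(y^{ij})\le H^\circ+2\delta$. The point $\bigwedge_jy^{ij}$ is at most $x$ and agrees with $x$ in coordinate $i$. As in Topkis' representation of sublattices [19], it follows that

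$$x=\bigvee_i\bigwedge_jy^{ij}.$$

By (2), $H(x)-H^\circ\le2n^2\delta=M/2$. ∎

### 4.4 Proof of Proposition 1(a)

We apply Proposition 4 until $M\le\varepsilon/2$, which takes $O(\Lambda)$ phases. We then return any point of $\mathcal L$. By (4), its value is at most $H^\circ+\varepsilon/2\le H^*+\varepsilon$.

In each phase we have $M>\varepsilon/2$, so (4) gives $A_i\subset Z_i(2M)$ with $2M\ge\varepsilon$. Thus $A_i$ is covered by $\mathcal N_\varepsilon(H)$ intervals of length $(2M/L)^{1/q}$. Since $M/\eta=48n^2$, Proposition 2 applies with

$$P=\mathcal N_\varepsilon(H)\,\big\lceil n(384n^4)^{1/q}\big\rceil=O\big(n^5\mathcal N_\varepsilon(H)\big).$$

Over all phases, it is applied $O(n^{16}\Lambda^6)$ times in expectation. The expected number of calls is therefore $O(n^{25}\Lambda^7\mathcal N_\varepsilon(H))$. Since $\eta\ge\varepsilon/(96n^2)$, the expected running time is polynomial in $n$ and $K/\varepsilon$. ∎

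The power of $n$ is large and has not been optimized. The improvement over [3] in Proposition 1 concerns the dependence on $\varepsilon$ and on the instance.

## 5 Improved algorithms for generic problems

We now consider $H_\lambda(x)=H(x)+\lambda\|x\|_1$. The penalty is linear on the cube. For $q\ge2$, it therefore leaves the class $\mathcal F_q(L)$ unchanged.

### 5.1 Quadratic growth from a scalar perturbation

Random perturbations are known to isolate minimizers [14] and to improve conditioning (see, e.g., [6]). Under submodularity, a single scalar parameter is enough, and the resulting growth is global.

**Proposition 5.** *Let $H$ be continuous and submodular, and let $\sigma>0$. For all $\lambda\in\mathbb R$ outside a set of Lebesgue measure at most $\sigma$, the function $H_\lambda$ has a unique minimizer $x^*$ on $\mathcal X$, and*

$$H_\lambda(x)-H_\lambda(x^*)\ge\frac{\sigma}{24n}\|x-x^*\|_1^2\qquad\text{for all }x\in\mathcal X.\tag{7}$$

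**Proof.** The function $V(\lambda)=\min_{\mathcal X}H_\lambda$ is concave, with slopes in $[0,n]$. So $\pi=-V''$ is a non-negative measure of mass at most $n$. Let $\kappa=3n/\sigma$. By the Hardy–Littlewood maximal inequality [17, Theorem 7.4], all $\lambda$ outside a set of measure at most $3n/\kappa=\sigma$ satisfy

$$\pi\big((\lambda-\tau,\lambda+\tau)\big)\le2\kappa\tau\qquad\text{for all }\tau>0.$$

At such a $\lambda$, the function $V$ is differentiable. Integrating the last bound gives $V(\lambda+\tau)\ge V(\lambda)+\tau V'(\lambda)-\kappa\tau^2$ for all $\tau\in\mathbb R$.

Every $y\in\mathcal X$ satisfies $H_\lambda(y)+\tau\|y\|_1\ge V(\lambda+\tau)$. Optimizing over $\tau$, we get

$$H_\lambda(y)-V(\lambda)\ge\frac{(\|y\|_1-V'(\lambda))^2}{4\kappa}.$$

In particular, any minimizer $x^*$ has $\|x^*\|_1=V'(\lambda)$. We apply the inequality to $x\vee x^*$ and to $x\wedge x^*$, and use submodularity:

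$$H_\lambda(x)-V(\lambda)\ge\frac{\|(x-x^*)_+\|_1^2+\|(x^*-x)_+\|_1^2}{4\kappa}\ge\frac{\|x-x^*\|_1^2}{8\kappa}.$$

This is (7), which also implies uniqueness. ∎

Under (7), the sets $Z_i(M)$ of $H_\lambda$ have diameter at most $\min\{1,10\sqrt{nM/\sigma}\}$. For $q\ge2$ and $H\in\mathcal F_q(L)$, this gives

$$\mathcal N_\varepsilon(H_\lambda)\le1+(100\,nL/\sigma)^{1/q}\qquad\text{for all }\varepsilon>0.$$

For $q=1$ and $H_\lambda\in\mathcal F_1(L)$, it gives $\mathcal N_\varepsilon(H_\lambda)\le1+10L\sqrt{n/(\sigma\varepsilon)}$.

### 5.2 Linear convergence

Under quadratic growth, the running time can also be made logarithmic in $1/\varepsilon$, with a small power of $n$. The scheme resembles proximity scaling for convex problems [10], with submodularity taking the place of convexity.

**Proposition 6.** *There is a deterministic algorithm which, given $E,L,\varepsilon$ and function values of $F\in\mathcal F_2(L)$, returns an $\varepsilon$-minimizer of $F$. Suppose that $F(x)-F(x^*)\ge c\|x-x^*\|_1^2$ on $\mathcal X$, for some unknown $x^*\in\mathcal X$ and $c>0$. With $N=4n+2n\sqrt{L/c}$, the algorithm then uses*

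$$O\big(nN^2\log^2N\cdot\log(2+nL/\varepsilon)\big)$$

*function values and $\operatorname{poly}(N)\log(2+nL/\varepsilon)$ operations.*

**Proof.** Let $x^*$ be a minimizer, with value $F^*$. For $h=2^{-t}$, let $\Gamma_h$ be the grid of step $h$ on $[0,1]$, and let $\delta_h=nLh^2/8$.

*Rounding.* Round the coordinates of $x^*$ to neighboring grid points, independently and without bias. Each coordinate has variance at most $h^2/4$, so rounding it raises the expectation of $F$ by at most $Lh^2/8$.

By (3), the quantile chain with the same marginals has no larger average value. Its points have the form $(h\lfloor x_i^*/h+\theta\rfloor)_i$ with $\theta\in[0,1)$, and are therefore feasible. Hence some rounding $y^h\in\mathcal X\cap\Gamma_h^n$ of $x^*$ satisfies $F(y^h)\le F^*+\delta_h$.

*Algorithm.* We maintain a box $\mathcal B$ containing $x^*$, with corners in $\Gamma_h^n$. We start from $h=1$ and the whole cube, and repeat:

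1. Minimize $F$ on the lattice $\mathcal G=\mathcal X\cap\mathcal B\cap\Gamma_h^n$, obtaining a value $v$. If $\delta_h\le\varepsilon$, return the minimizer.
2. Compute the smallest box $[l,u]$ containing $Y=\{y\in\mathcal G:F(y)\le v+\delta_h\}$.
3. Set $\mathcal B=[l-h\mathbf 1,u+h\mathbf 1]\cap[0,1]^n$, and halve $h$.

Since $y^h\in\mathcal G$, we have $F^*\le v\le F^*+\delta_h$ and $y^h\in Y$. The output is thus correct, and the new box contains $x^*$. Step 2 consists of $2n$ binary searches, each test of which minimizes $F$ on $\mathcal G$ under one additional bound.

*Cost.* The point $u$ is the join of $n$ points of $Y$, each of value at most $F^*+2\delta_h$. By (2), $F(u)-F^*\le2n\delta_h$. The growth condition then gives $\|u-x^*\|_1\le\frac{nh}2\sqrt{L/c}$, and the same bound holds for $l$.

The next lattice therefore has at most $(\|u-l\|_1+2nh)/(h/2)\le N$ non-constant thresholds. Each of the $O(\log(2+nL/\varepsilon))$ levels requires $O(n\log N)$ applications of (S2). ∎

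**Consequence.** Take any $H\in\mathcal F_2(L)$ and any $\sigma>0$. By Propositions 5 and 6, for all $\lambda$ outside a set of measure at most $\sigma$ and for every $\varepsilon$, the function $H_\lambda$ is minimized globally with

$$\tilde O\big((n^3+n^4L/\sigma)\log(2+nL/\varepsilon)\big)$$

function values, where $\tilde O$ hides logarithms of $n$ and $L/\sigma$. For instance, if $\lambda$ is uniform on an interval of length $w$, this holds with probability at least $1-p$ for $\sigma=pw$. The guarantee concerns the penalized problem. For that problem, the bound of [3] with $q=2$ scales as $n^4\varepsilon^{-5/2}$.

## 6 Conclusion

We have characterized, instance by instance, the oracle complexity of smooth submodular minimization under isotonic constraints, up to factors polynomial in $n$ and $\log(1/\varepsilon)$. We have also shown that adaptive discretization converges linearly for generic $\ell_1$-penalties. Several questions remain: (a) the gap in $n$ between the two parts of Proposition 1 is large; (b) the algorithm of Section 4 is randomized, and a deterministic version would be preferable; (c) for robust regression, it would be useful to know whether noise in the observations can play the role of the random penalty.

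## References

[1] A. Aggarwal and J. Park. Notes on searching in multidimensional monotone arrays. *FOCS*, 1988.

[2] B. Axelrod, Y. P. Liu and A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. *SODA*, 2020. arXiv:1909.00171.

[3] F. Bach. Efficient algorithms for non-convex isotonic regression through submodular optimization. arXiv:1707.09157, 2017.

[4] F. Bach. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 2019.

[5] F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. arXiv:2102.01977, 2021.

[6] D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.

[7] A. Ene and H. L. Nguyen. A faster strongly polynomial time algorithm for submodular function minimization. arXiv:2610.25403, 2026.

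[8] S. Fujishige. *Submodular Functions and Optimization*, 2nd edition. Elsevier, 2005.

[9] P. Hansen, B. Jaumard and S.-H. Lu. On the number of iterations of Piyavskii's global optimization algorithm. *Mathematics of Operations Research*, 1991.

[10] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 1990.

[11] S. Iwata, L. Fleischer and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *Journal of the ACM*, 2001.

[12] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

[13] Y. T. Lee, A. Sidford and S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.

[14] K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

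[15] R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NIPS*, 2011.

[16] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 1976.

[17] W. Rudin. *Real and Complex Analysis*, 3rd edition. McGraw-Hill, 1987.

[18] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 2000.

[19] D. M. Topkis. The structure of sublattices of the product of $n$ lattices. *Pacific Journal of Mathematics*, 1976.

[20] R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.

## A Chains that control separable functions

A separable function can be bounded above on a lattice and bounded below on a chain, and still take values of order $-k$ elsewhere. An example is $k(x_2-x_1)$ on $\{x_1\ge x_2\}\subset\Gamma^2$, with a chain that stays next to the diagonal. A small change in the underlying measure rules this out.

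**Proposition 7.** *Let $\mathcal D$ be a lattice in $d$ variables with at most $k+1$ labels each. Let $\mu$ be a probability measure on $\mathcal D$, and let $0<\alpha\le1/4$. Set*

$$J=1+\Big\lceil\frac d\alpha\ln\frac{d(k+1)}\alpha\Big\rceil,\qquad D=dJ+1.$$

*There is a probability measure $\nu\ge(1-2\alpha)\mu$ on $\mathcal D$ with the following property. If $\ell$ is separable, $\ell\le M$ on $\mathcal D$, and $\ell\ge-M$ on the quantile chain of $\nu$, then $\ell\ge M-2DM$ on $\mathcal D$. The marginals of $\nu$ can be computed in polynomial time from those of $\mu$.*

**Proof.** *Construction.* For each label $a$ taken by coordinate $i$ on $\mathcal D$, let $U_i(a)$ be the largest point of $\mathcal D$ whose $i$-th coordinate is $a$. It can be computed by (S1). If $x\in\mathcal D$ and $x_i\le a$, then $x\le U_i(a)$, because $x\vee U_i(a)$ also has $i$-th coordinate $a$.

Let $\omega$ be the law of $U_i(a)$ for a uniformly chosen such pair $(i,a)$. With $\gamma=\alpha/d$, define $\nu$ by

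$$\nu=(1-2\alpha)\mu+\alpha\omega+\gamma\sum_{i,a}\nu(y_i=a)\,\mathrm{Dirac}_{U_i(a)}.\tag{8}$$

The right-hand side maps probability measures to probability measures, and contracts total variation distances by a factor $\alpha$. So $\nu$ exists and is unique. Taking marginals in (8) gives a linear system of size at most $d(k+1)$, which is non-singular by the same contraction. Every label that occurs in $\mathcal D$ has $\nu$-probability at least $p_0=\alpha/(d(k+1))$.

*A short list of levels.* Fix $x\in\mathcal D$. Let $\Theta$ consist of the level $1$ and of all positive numbers of the form

$$\nu(y_i\ge x_i)-(1-\gamma)^j,\qquad1\le i\le d,\quad1\le j\le J.$$

Then $\Theta\subset(0,1]$ and $|\Theta|\le D$.

We claim that if $e'\Rightarrow e$ holds on $\mathcal D$, with $e'(x)=0$ and $e(x)=1$, then $\Theta$ meets the interval $(\nu(e'),\nu(e)]$. Write $e'=(i,b)$, so that $b>x_i$. Let $p=\nu(x_i\le y_i<b)$, which lies in $[p_0,1]$. For every occurring label $a\in[x_i,b)$, the point $U_i(a)\ge x$ satisfies $e$ and not $e'$. Hence (8) gives

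$$\nu(e)-\nu(e')\ge\gamma p.$$

Let $j\ge1$ be the least integer with $(1-\gamma)^j<p$. Then $j\le J$ and $(1-\gamma)^j\ge(1-\gamma)p$. The corresponding level equals $\nu(e')+p-(1-\gamma)^j$, and so lies in $(\nu(e'),\nu(e')+\gamma p]$. This proves the claim.

*Decomposition.* For each threshold $e$, define the integer

$$r(e)=\sum_{\theta\in\Theta}e(Q_\nu(\theta))-e(x).$$

We have $r(e')\le r(e)$ for every implication $e'\Rightarrow e$ valid on $\mathcal D$. This is immediate if $e'(x)=e(x)$, and follows from the claim otherwise. Moreover, $r=0$ on thresholds that are never satisfied, and $r=|\Theta|-1$ on those that always are. All other values of $r$ lie between these two.

For $t=1,\dots,|\Theta|-1$, the set $\{e:r(e)\ge t\}$ is therefore the set of thresholds satisfied by a point $y^t\in\mathcal D$. By construction, $e(x)+\sum_te(y^t)=\sum_\theta e(Q_\nu(\theta))$ for all $e$. By linearity,

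$$\ell(x)=\sum_{\theta\in\Theta}\ell(Q_\nu(\theta))-\sum_t\ell(y^t)\ge-|\Theta|M-(|\Theta|-1)M\ge M-2DM.\qquad∎$$

## B Proof of Proposition 3

For the analysis, we subtract a constant from $H$ so that $H^\circ=0$. Then $0\le H\le M$ on $\mathcal L$.

Let $\mathcal L_s=\{x\in\mathcal L:x_i\ge a_s,\ x_j\le b_s\}$. Because both sequences are monotone, $\mathcal D=\{(x,s):x\in\mathcal L_s\}$ is a lattice in $d=n+1$ variables. It is defined by the implications of $\mathcal L$ together with "$s\ge t\Rightarrow x_i\ge a_t$" and "$x_j>b_t\Rightarrow s>t$", for $t=1,\dots,m$.

Take $\alpha=\eta/(4M)$, let $D=O(n^4\Lambda)$ be as in Proposition 7, and set

$$\Omega=2DM,\qquad\beta=\frac{\eta}{n\Omega^2},\qquad T=\Big\lceil\frac{n(1+\ln(k+1))}{\beta\eta}\Big\rceil,\qquad R=\Big\lceil\frac{nk(nK+nk\eta)}{\eta}\Big\rceil^2.$$

Note that $T=O(n^{14}\Lambda^3)$. Let $\xi(x)=\sum_{l=1}^n\xi_{l,x_l}$, where the variables $\xi_{l,a}$, for $l\le n$ and $a\in\Gamma$, are independent standard exponentials.

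**Procedure.** For $t=1,\dots,T$, let $\Phi_t=\beta\sum_{t'<t}\ell_{t'}$, and proceed as follows.

1. For each $s$, draw $R$ independent copies of $X_t^s=\arg\min_{\mathcal L_s}(\Phi_t-\xi)$, using (S1). This needs no oracle call. Let $\hat\mu_t$ be the empirical law of the $mR$ pairs $(X_t^s,s)$.
2. Apply Proposition 7 to $\hat\mu_t$, obtaining $\nu_t$.
3. Apply Proposition 2 to the quantile chain of $\nu_t$ with its last coordinate removed, obtaining $\ell_t$.

At the end, let $v_s=\min_{\mathcal L_s}\frac1T\sum_t\ell_t$. Let $u_s$ be the least value of $\ell_t(x)+\eta$ over all rounds $t$ and all points $(x,s)$ of the quantile chain of $\nu_t$. Such points exist, since $\nu_t$ gives mass at least $(1-2\alpha)/m$ to each index $s$. Proposition 2 guarantees, whatever the samples, that

$$v_s\le H_{ij}(a_s,b_s)\le u_s.\tag{9}$$

Write $\bar u$ and $\bar v$ for the averages over $s$. We show that $\mathbb E[\bar u-\bar v]\le6\eta$.

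**The lower bounds are large on average.** By (3) and the definition of $u_s\ge0$, we have $\mathbb E_{\nu_t}\ell_t\ge(1-2\alpha)\bar u-\eta$. Since $\ell_t\le M$ on $\mathcal L$ and $\nu_t\ge(1-2\alpha)\hat\mu_t$, we also have $\mathbb E_{\nu_t}\ell_t\le(1-2\alpha)\mathbb E_{\hat\mu_t}\ell_t+2\alpha M$. Therefore

$$\mathbb E_{\hat\mu_t}\ell_t\ge\bar u-3\eta.\tag{10}$$

Let $\mu_t$ be the law of $(X_t^s,s)$ given the past, with $s$ uniform. For each of the at most $nk$ non-constant thresholds on $x$, we have $\mathbb E|\hat\mu_t(e)-\mu_t(e)|\le R^{-1/2}$. The bound on the coefficients in Proposition 2 holds whatever the samples, so

$$\mathbb E\big|\mathbb E_{\hat\mu_t}\ell_t-\mathbb E_{\mu_t}\ell_t\big|\le(nK+nk\eta)\,nk\,R^{-1/2}\le\eta.\tag{11}$$

**Stability.** Fix the realized functions $\ell_1,\dots,\ell_T$ and an index $s$. Define $X_1^s,\dots,X_{T+1}^s$ using one fresh copy of $\xi$. We have $\ell_t\le M$ on $\mathcal L$, and $\ell_t\ge-\eta\ge-M$ on the chain of $\nu_t$. By Proposition 7, the range of $\ell_t$ on $\mathcal L_s$ is at most $\Omega$.

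Fix a coordinate $l$ and a label $a$ that it takes on $\mathcal L_s$. Condition on all the exponentials except $\xi_{l,a}$. Up to a null event, $X_t^s$ has $l$-th coordinate $a$ exactly when $\xi_{l,a}$ exceeds some value $z\in[-\infty,\infty)$. If $\xi_{l,a}>z+\beta\Omega$, then $X_t^s$ beats every point with a different $l$-th coordinate by more than $\beta\Omega$. In that case $X_{t+1}^s$ also has $l$-th coordinate $a$.

Now $\mathbb P(\xi_{l,a}>z+\beta\Omega)\ge e^{-\beta\Omega}\,\mathbb P(\xi_{l,a}>z)$. Summing over $a$ and taking a union bound over $l$, we get $\mathbb P(X_{t+1}^s\ne X_t^s)\le n\beta\Omega$. Consequently,

$$\mathbb E_\xi\ell_t(X_{t+1}^s)\ge\mathbb E_\xi\ell_t(X_t^s)-n\beta\Omega^2=\mathbb E_\xi\ell_t(X_t^s)-\eta.$$

**Potential.** Let $\Psi_t=\mathbb E_\xi\min_{\mathcal L_s}(\Phi_t-\xi)$. It has three properties:

- $\Psi_{t+1}\ge\Psi_t+\beta\,\mathbb E_\xi\ell_t(X_{t+1}^s)$, by evaluating $\Phi_t-\xi$ at $X_{t+1}^s$.
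- $\Psi_1\ge-n(1+\ln(k+1))$, by the bound on the expected maximum of $k+1$ exponentials.
- $\Psi_{T+1}\le\beta Tv_s$, since $\xi\ge0$.

Summing over $t$, dividing by $\beta T$ and averaging over $s$ yields

$$\bar v\ge\frac1T\sum_{t=1}^T\mathbb E_{\mu_t}\ell_t-2\eta.$$

Together with (10) and (11), this gives $\mathbb E[\bar u-\bar v]\le6\eta=\delta/2$.

**Repetition.** We accept $v_s$ whenever $u_s-v_s\le\delta$. By (9), every accepted value is correct. Since $u_s-v_s\ge0$ for all $s$, Markov's inequality shows that in expectation at most half of the indices remain.

The remaining pairs again form a monotone sequence, and we repeat the procedure on them. After $r$ repetitions, some index remains with probability at most $m2^{-r}$. The expected number of repetitions is thus $O(\Lambda)$. Each of them applies Proposition 2 exactly $T=O(n^{14}\Lambda^3)$ times and takes polynomial time. ∎
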